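\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\coef{[Y^{\mathbf{n}}]}
\DeclareMathOperator{\Hess}{Hess}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Multi-Degrees in Optimization by Inclusion--Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Rose's formula for the number of complex
critical points of a generic polynomial optimization problem with fixed
multi-degrees. Multiplying each Lagrange equation by its own variable produces
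a system whose number of solutions is found by counting monomials. The formula
then follows by inclusion--exclusion. Apart from dimension counts, we use only
Sard's theorem and B\'ezout's theorem for linear sections.
\end{abstract}

\maketitle

\section{Introduction}

This note is about the polynomial program
\begin{equation}\label{eq:problem}
\begin{gathered}
\operatorname{minimize}\ f_0(x) \text{ over } x\in\R^n\\
\text{subject to } f_j(x)=0,\quad j=1,\dots,m.
\end{gathered}
\end{equation}
Its $n$ variables come in groups $X_1,\dots,X_k$ of sizes $n_1,\dots,n_k$. The
polynomial $f_j$ has degree $d_{ji}$ in the group $X_i$, and
$d_j=(d_{j1},\dots,d_{jk})$ is its \emph{multi-degree}. The number of complex
critical points of \eqref{eq:problem} is known as its \emph{algebraic degree}.
For generic coefficients it was determined by Nie and Ranestad \cite{NR09} when
$k=1$, and by Rose \cite[Theorem 3.4]{Ros22} for all $k$. Take formal variables
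$Y_1,\dots,Y_k$, put
\[
D_j=d_{j1}Y_1+\dots+d_{jk}Y_k,
\]
and write $\coef$ for the coefficient of $Y_1^{n_1}\cdots Y_k^{n_k}$ in a power
series. Rose's formula for the algebraic degree (see Remark \ref{rem:sign} for a
misprint) is
\begin{equation}\label{eq:formula}
\coef\ D_1\cdots D_m\,
\frac{\prod_{i=1}^k(1-Y_i)^{n_i}}{\prod_{j=0}^m(1-D_j)}.
\end{equation}

We prove it by enlarging the set to be counted. If each Lagrange equation is
multiplied by its own variable, the number of solutions becomes
$\coef\prod_{j}(1-D_j)^{-1}$. The added solutions are the critical points of
smaller problems, and removing them produces the numerator of
\eqref{eq:formula}.

\begin{example}[$n=2,\ m=k=1$]\label{ex:circle}
Let $f_0=x+y$ and $f_1=x^2+y^2-2$. The enlarged system is
\[
x(1-2\lambda x)=y(1-2\lambda y)=\lambda(x^2+y^2-2)=0.
\]
It has $7$ solutions, shown in Figure \ref{fig:circle}, and $7$ is the
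coefficient of $Y^2$ in $(1-Y)^{-1}(1-2Y)^{-1}$. Three solutions have $x=0$,
three have $y=0$, and one has $\lambda=0$. Only the origin satisfies two or more
of these conditions. This leaves $7-(3+3+1)+3-1=2$ critical points.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.8]
\draw[->] (-2.4,0) -- (2.4,0) node[right] {$x$};
\draw[->] (0,-2) -- (0,2) node[above] {$y$};
\draw[thick] (0,0) circle (1.414);
\draw[blue] (0.2,1.8) -- (1.8,0.2);
\draw[blue] (-0.2,-1.8) -- (-1.8,-0.2);
\fill[red] (1,1) circle (3pt);
\fill[red] (-1,-1) circle (3pt);
\draw[fill=white] (0,0) circle (3pt);
\draw[fill=white] (1.414,0) circle (3pt);
\draw[fill=white] (-1.414,0) circle (3pt);
\draw[fill=white] (0,1.414) circle (3pt);
\draw[fill=white] (0,-1.414) circle (3pt);
\end{tikzpicture}
\caption{Two critical points and five added solutions}
\label{fig:circle}
\end{figure}

The proofs in \cite{NR09,Ros22} treat the Jacobian matrix as a map of vector
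bundles. They compute the class of its degeneracy locus from Chern classes, by
the Thom--Porteous--Giambelli formula. Lindberg, Monin and Rose \cite{LMR23a}
extend this to sparse polynomials, and also obtain a mixed volume formula by
working on a projective bundle over a toric variety. The proof below needs no
determinantal loci, vector bundles, Chow rings or mixed volumes. It includes the
verification that all solutions are simple and that none lies at infinity.

The method has classical sources. Passing from $\partial_a\cL$ to
$z_a\partial_a\cL$ and taking an alternating sum over coordinate subspaces is
due to Kouchnirenko \cite{Kou76}. Our Proposition \ref{prop:sieve} is a case of
his formula for the number of critical points of a polynomial, with degrees in
place of volumes. Counting roots by the Hilbert function of a variety
parametrized by monomials goes back to \cite{Kou76,Kho92}; see also
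\cite[Chapter 6]{GKZ94}. The closest recent work is that of Esterov
\cite[Example 1.7 and Theorem 1.8]{Est24} and Selyanin \cite{Sel25,Sel26}. They
regard a Lagrangian as one generic sparse polynomial, and express algebraic
degrees through volumes and Euler obstructions of toric varieties. One proof in
\cite{Sel26} also inverts a triangular system of counts obtained from linear
sections of toric varieties. We assume none of these results. Our contribution
is a short and complete route from these ideas to \eqref{eq:formula}.

Section \ref{sec:equations} introduces the enlarged system and describes its
solutions. Section \ref{sec:counting} counts them and ends with the proof of
\eqref{eq:formula}, which is Theorem \ref{thm:main}. Section \ref{sec:examples}
compares the count with two known values.

\section{Complementarity equations}\label{sec:equations}

Fix $d_0,\dots,d_m\in\Z_{\ge0}^k$, where all entries of $d_0$ are positive. Let
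$f_j$ be a generic linear combination of all monomials of degree at most
$d_{ji}$ in $X_i$ for every $i$. Here \emph{generic} means that the coefficients
lie in a nonempty Zariski open subset of the complex coefficient space. Such a
set contains almost every real point. The conditions we impose are
constructible, so it is enough to check them outside a set of measure zero. By
Fubini's theorem we may do so by varying some coefficients while the others are
fixed.

We use Sard's theorem \cite[\S2]{Mil65} in this form: \emph{for a polynomial map
$g\colon\C^p\to\C^q$ and almost every $v\in\C^q$, the Jacobian matrix of $g$ has
rank $q$ at every point of $g^{-1}(v)$.} Varying the constant terms of the
constraints, we see that $\nabla f_1,\dots,\nabla f_m$ are linearly independent
at every point of
\[
V=\{x\in\C^n : f_1(x)=\dots=f_m(x)=0\}.
\]
A point of $V$ is \emph{critical} if $\nabla f_0$ lies in their span there, and
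then its Lagrange multipliers are unique. So the critical points of $f_0$ on $V$
are in bijection with the zeros in $\C^{n+m}$ of the gradient of
\[
\cL(x,\lambda)=f_0(x)-\lambda_1f_1(x)-\dots-\lambda_mf_m(x).
\]

Put $N=n+m$, $z=(z_1,\dots,z_N)=(x,\lambda)$ and
$\partial_a=\partial/\partial z_a$. The $m+1$ summands of $\cL$ share no
monomials. Hence
\[
\cL=\sum_{\alpha\in\cA}c_\alpha z^\alpha
\]
for a fixed finite set $\cA\subset\Z_{\ge0}^N$ and a generic vector
$c\in\C^{\cA}$. The set $\cA$ contains $0$ and the unit vectors $e_1,\dots,e_N$,
because $d_0$ is positive and every $f_j$ has a constant term. We study the
\emph{complementarity equations}
\begin{equation}\label{eq:comp}
z_1\,\partial_1\cL=\dots=z_N\,\partial_N\cL=0.
\end{equation}
Their solution set is the union, over all $S\subseteq\{1,\dots,N\}$, of the sets
\[
C_S=\{z\in\C^N : z_a=0 \text{ for } a\in S,\ \
\partial_b\cL(z)=0 \text{ for } b\notin S\}.
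\]
Thus $C_S$ is the set of critical points of the restriction $\cL_S$ of $\cL$ to
the subspace $\{z_a=0 \text{ for } a\in S\}$. The number we want is
$|C_\emptyset|$.

\begin{lemma}\label{lem:simple}
The sets $C_S$ are finite and pairwise disjoint. The Jacobian matrix of
\eqref{eq:comp} is invertible at every solution.
\end{lemma}

\begin{proof}
The coefficient $c_{e_a}$ enters $\nabla\cL$ only as the constant term of
$\partial_a\cL$. Fix $S$, and first vary the $c_{e_b}$ with $b\notin S$. By
Sard's theorem, for almost all choices the Hessian of $\cL_S$ is invertible on
$C_S$. The algebraic set $C_S$ is then discrete, hence finite. It does not
depend on the $c_{e_a}$ with $a\in S$, so for almost all choices of these,
$\partial_a\cL$ has no zero on $C_S$ for any $a\in S$.

For generic $c$ this holds for all $S$ at once. A point $z\in C_S$ then
determines $S=\{a:\partial_a\cL(z)\ne0\}$, which proves disjointness. Moreover
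$z_b\neq0$ for $b\notin S$, since otherwise $z$ would also lie in
$C_{S\cup\{b\}}$. The Jacobian matrix of \eqref{eq:comp} at $z$ has the rows
$\partial_a\cL(z)\,e_a$ for $a\in S$ and $z_b\nabla\partial_b\cL(z)$ for
$b\notin S$. Its determinant is therefore
\[
\prod_{a\in S}\partial_a\cL(z)\cdot\prod_{b\notin S}z_b\cdot
\det\Hess\cL_S(z)\ne0.\qedhere
\]
\end{proof}

The advantage of \eqref{eq:comp} is that all its equations are linear in the
monomials of $\cL$. Let $T$ be the closure of the image of
\[
\varphi\colon\C^N\longrightarrow\P^{|\cA|-1},\qquad
z\longmapsto(z^\alpha)_{\alpha\in\cA},
\]
and denote the homogeneous coordinates by $y_\alpha$. Since
$0,e_1,\dots,e_N\in\cA$, the image of $\varphi$ is the graph of a polynomial map
in the chart $\{y_0\neq0\}$, and is closed in that chart. So $T$ is irreducible
of dimension $N$, and $\varphi$ is an isomorphism onto $T\cap\{y_0\ne0\}$. As
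$z_a\partial_az^\alpha=\alpha_az^\alpha$, it turns \eqref{eq:comp} into the $N$
equations of the linear space
\[
\Lambda=\Big\{y:\ \sum_{\alpha\in\cA}c_\alpha y_\alpha\,\alpha=0
\text{ in }\C^N\Big\}.
\]
This space has codimension $N$, because all $c_{e_a}$ are nonzero.

\section{Counting solutions}\label{sec:counting}

We begin by showing that taking the closure adds no solutions.

\begin{lemma}\label{lem:infinity}
No point of $T\cap\Lambda$ has $y_0=0$.
\end{lemma}

\begin{proof}
For $B\subseteq\cA\setminus\{0\}$, let $O_B$ be the set of points of $T$ whose
nonzero coordinates are exactly those indexed by $B$. These finitely many sets
cover $T\cap\{y_0=0\}$. Fix $B$ with $O_B\ne\emptyset$, and let $r$ be the
dimension of the linear span of $B$.

We claim that $\dim O_B\le r-1$. Take an integer relation
$\sum_{\beta\in B}u_\beta\beta=0$ and put $u_0=-\sum_{\beta\in B}u_\beta$. With
$\alpha$ running over $B\cup\{0\}$, the homogeneous equation
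\[
\prod_{u_\alpha>0}y_\alpha^{u_\alpha}=\prod_{u_\alpha<0}y_\alpha^{-u_\alpha}
\]
holds on the image of $\varphi$, and hence on $T$. If $u_0$ were nonzero,
exactly one side would vanish on $O_B$. So $u_0=0$, and the cone over $O_B$ in
$(\C^*)^B$ satisfies $\prod_{\beta\in B}y_\beta^{u_\beta}=1$. The relations $u$
form a lattice of rank $|B|-r$. Taking logarithms locally, we see that these
equations define a subset of $(\C^*)^B$ of dimension $r$. The claim follows.

For each $y\in O_B$, the condition $y\in\Lambda$ confines $c$ to a linear
subspace of codimension $r$ in $\C^{\cA}$. The pairs $(y,c)$ with
$y\in O_B\cap\Lambda$ thus form a set of dimension at most
$(r-1)+(|\cA|-r)<|\cA|$. A generic $c$ occurs in no such pair.
\end{proof}

Let $h(s)$ be the dimension of the space of forms of degree $s$ modulo those
that vanish on $T$. The \emph{degree} of $T$ is
$\deg T=\lim_{s\to\infty}N!\,h(s)/s^N$. We use B\'ezout's theorem in this form
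\cite[\S5A and \S6C]{Mum76}: \emph{if a linear space of codimension $N$ meets an
irreducible projective variety $T$ of dimension $N$ only at smooth points, and
transversally, then it meets $T$ in exactly $\deg T$ points.}

Each $\cL_S$ is again a generic polynomial whose monomials include $1$ and all
its variables. Let $\delta_S$ be the degree of the variety built from $\cL_S$ as
$T$ was built from $\cL$. If no variable is left, this variety is a point and
$\delta_S=1=|C_S|$.

\begin{proposition}\label{prop:sieve}
We have $|C_\emptyset|=\sum_{S\subseteq\{1,\dots,N\}}(-1)^{|S|}\delta_S$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:infinity}, the intersection $T\cap\Lambda$ lies in the smooth
open set $\varphi(\C^N)$ of $T$. By Lemma \ref{lem:simple} it is transversal and
has $\sum_R|C_R|$ points. Hence $\delta_\emptyset=\sum_R|C_R|$. The same
argument for $\cL_S$ gives $\delta_S=\sum_{R\supseteq S}|C_R|$. In the
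alternating sum, $|C_R|$ therefore has the coefficient
$\sum_{S\subseteq R}(-1)^{|S|}$, which is $1$ for $R=\emptyset$ and $0$
otherwise.
\end{proof}

It remains to compute the degrees. In the next lemma $m$ and the $n_i$ are
allowed to be zero.

\begin{lemma}\label{lem:degree}
The degree of $T$ is $\coef\prod_{j=0}^m(1-D_j)^{-1}$.
\end{lemma}

\begin{proof}
A form vanishes on $T$ exactly when the substitution $y_\alpha=z^\alpha$ sends
it to zero. So $h(s)$ is the number of distinct products of $s$ monomials of
$\cL$. Suppose that $s_j$ of the factors come from the $j$-th summand of $\cL$,
where $s_0+\dots+s_m=s$. The product is then
$\lambda_1^{s_1}\cdots\lambda_m^{s_m}x^\gamma$, where $x^\gamma$ has degree at
most $\sum_js_jd_{ji}$ in each $X_i$. Every such $x^\gamma$ occurs, since its
variables can be distributed among the factors one group at a time. Different
tuples $(s_0,\dots,s_m)$ with sum $s$ give different powers of $\lambda$. Thus
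\[
h(s)=\sum_{s_0+\dots+s_m=s}\ \prod_{i=1}^k\binom{n_i+\sum_js_jd_{ji}}{n_i}
=\coef\ Q\sum_{s_0+\dots+s_m=s}\ \prod_{j=0}^m(1+E_j)^{s_j},
\]
where $Q=\prod_i(1+Y_i)^{n_i}$ and $E_j=\prod_i(1+Y_i)^{d_{ji}}-1$. Expand each
$(1+E_j)^{s_j}$ by the binomial theorem. For $p\in\Z_{\ge0}^{m+1}$ with sum
$|p|$, we have
\[
\sum_{s_0+\dots+s_m=s}\ \prod_{j=0}^m\binom{s_j}{p_j}=\binom{s+m}{|p|+m},
\]
as both sides are the coefficient of $t^s$ in
$\prod_jt^{p_j}/(1-t)^{p_j+1}$. Therefore
\[
h(s)=\sum_{p}\binom{s+m}{|p|+m}\ \coef\ Q\,E_0^{p_0}\cdots E_m^{p_m}.
\]
Now $Q$ has constant term $1$, and $E_j$ equals $D_j$ plus terms of degree at
least two. So the terms with $|p|>n$ vanish, and in those with $|p|=n$ we may
replace $Q$ by $1$ and $E_j$ by $D_j$. The terms with $|p|<n$ have degree less
than $N$ in $s$. This gives
\[
\deg T=\coef\sum_{|p|=n}D_0^{p_0}\cdots D_m^{p_m}
=\coef\prod_{j=0}^m\frac1{1-D_j}.\qedhere
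\]
\end{proof}

We can now evaluate the alternating sum.

\begin{theorem}\label{thm:main}
Let $f_0,\dots,f_m$ be generic polynomials of multi-degrees
$d_0,\dots,d_m\in\Z_{\ge0}^k$, where all entries of $d_0$ are positive. Then the
set of complex critical points of $f_0$ on $V$ is finite, of cardinality
\[
\coef\ D_1\cdots D_m\,\Sigma,\qquad\text{where}\quad
\Sigma=\frac{\prod_{i=1}^k(1-Y_i)^{n_i}}{\prod_{j=0}^m(1-D_j)}.
\]
\end{theorem}

\begin{proof}
Give the variable $z_a$ the weight $w_a=Y_i$ if it belongs to $X_i$, and the
weight $w_a=1-D_j$ if it is $\lambda_j$. Setting a variable of $X_i$ to zero in
$\cL$ lowers $n_i$ by one, and setting $\lambda_j$ to zero deletes the $j$-th
constraint. So $\cL_S$ is the Lagrangian of a smaller generic problem, to which
Lemma \ref{lem:degree} applies. In the formula of that lemma, either operation
amounts to multiplying the series by the weight of the variable. Hence
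\[
\delta_S=\coef\ \frac{\prod_{a\in S}w_a}{\prod_{j=0}^m(1-D_j)}.
\]
The theorem follows from Proposition \ref{prop:sieve}, because
\[
\sum_S(-1)^{|S|}\prod_{a\in S}w_a=\prod_{a=1}^N(1-w_a)
=D_1\cdots D_m\prod_{i=1}^k(1-Y_i)^{n_i}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:sign}
Only the homogeneous part $\Sigma_{n-m}$ of degree $n-m$ contributes, so the
count is $\coef\,\Sigma_{n-m}D_1\cdots D_m$. This is the product that is derived
in \cite[Section 3]{Ros22} and evaluated in \cite[Example 3.5]{Ros22}. The
display in \cite[Theorem 3.4]{Ros22} has $1-D_j$ in place of each factor $D_j$,
which multiplies the coefficient by $(-1)^m$. That is a misprint: for
$n=m=k=1$ it would give $-d_{11}$ points. In \cite{Ros22} all multi-degrees are
assumed positive, whereas here only $d_0$ has to be.
\end{remark}

\section{Examples}\label{sec:examples}

We carry out the inclusion--exclusion in two cases where the answer is known by
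other means.

\begin{example}[$n_1=n_2=2,\ m=2$]
Let $d_0=(1,1)$ and $d_1=d_2=(2,2)$. Suppose that $S$ leaves $b_i$ variables in
$X_i$ and leaves $l$ constraints. By Lemma \ref{lem:degree}, $\delta_S$ is
$\binom{b_1+b_2}{b_1}$ times the coefficient of $t^{b_1+b_2}$ in
$(1-t)^{-1}(1-2t)^{-l}$. In particular \eqref{eq:comp} has $6\cdot129=774$
solutions. Taking the alternating sum over the $x$-variables first gives
\begin{align*}
l=2:&\quad 774-588+170-20+1=337,\\
l=1:&\quad 186-180+70-12+1=65,\\
l=0:&\quad 6-12+10-4+1=1.
\end{align*}
The algebraic degree is $337-2\cdot65+1=208$. This agrees with the certified
numerical computation in \cite[Example 4.1]{Ros22}.
\end{example}

\begin{example}[$k=n,\ m=1$]
Let $f_0$ and $f_1$ have degree one in every single variable. Lemma
\ref{lem:degree} gives $\delta_S=(N-|S|)!$ for every $S$, with $N=n+1$.
Proposition \ref{prop:sieve} then becomes the usual sieve for permutations
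without fixed points. So the algebraic degree is the number of derangements of
$n+1$ objects, as found with mixed volumes in \cite[Theorem 6.1]{LMR23b}.
\end{example}

\subsection*{Outlook}
The multi-grading was needed only to evaluate the degrees $\delta_S$. The proof
of Proposition \ref{prop:sieve} applies to generic polynomials with arbitrary
supports, provided that every $f_j$ contains the monomial $1$ and that $f_0$
contains every monomial of degree one. It yields a closed formula whenever the
products of $s$ monomials of each $\cL_S$ can be counted asymptotically.

\begin{thebibliography}{LMR23b}
\small

\bibitem[Est24]{Est24}
A.~Esterov.
Engineered complete intersections: slightly degenerate
Bernstein--Kouchnirenko--Khovanskii.
arXiv:2401.12099, 2024.

\bibitem[GKZ94]{GKZ94}
I.~M. Gelfand, M.~M. Kapranov, and A.~V. Zelevinsky.
\emph{Discriminants, Resultants, and Multidimensional Determinants}.
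Birkh\"auser, Boston, 1994.

\bibitem[Kho92]{Kho92}
A.~G. Khovanskii.
Newton polyhedron, Hilbert polynomial, and sums of finite sets.
\emph{Functional Analysis and Its Applications}, 26:276--281, 1992.

\bibitem[Kou76]{Kou76}
A.~G. Kouchnirenko.
Poly\`edres de Newton et nombres de Milnor.
\emph{Inventiones Mathematicae}, 32:1--31, 1976.

\bibitem[LMR23a]{LMR23a}
J.~Lindberg, L.~Monin, and K.~Rose.
The algebraic degree of sparse polynomial optimization.
arXiv:2308.07765, 2023.

\bibitem[LMR23b]{LMR23b}
J.~Lindberg, L.~Monin, and K.~Rose.
A polyhedral homotopy algorithm for computing critical points of polynomial
programs.
arXiv:2302.04117, 2023.

\bibitem[Mil65]{Mil65}
J.~Milnor.
\emph{Topology from the Differentiable Viewpoint}.
University Press of Virginia, Charlottesville, 1965.

\bibitem[Mum76]{Mum76}
D.~Mumford.
\emph{Algebraic Geometry I: Complex Projective Varieties}.
Springer, Berlin, 1976.

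\bibitem[NR09]{NR09}
J.~Nie and K.~Ranestad.
Algebraic degree of polynomial optimization.
\emph{SIAM Journal on Optimization}, 20:485--502, 2009.

\bibitem[Ros22]{Ros22}
K.~Rose.
Multi-degrees in polynomial optimization.
arXiv:2209.10670, 2022.

\bibitem[Sel25]{Sel25}
F.~Selyanin.
Newton numbers, vanishing polytopes and algebraic degrees.
arXiv:2507.03661, 2025.

\bibitem[Sel26]{Sel26}
F.~Selyanin.
Semi-interlaced polytopes.
arXiv:2605.13410, 2026.

\end{thebibliography}

\end{document}
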